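# Stochastic thermodynamic integration: a short proof of the bias bound via an exact Gaussian step

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Stochastic Thermodynamic Integration (STI) estimates a log-marginal likelihood from data subsamples. Şimşekli, Badeau, Richard and Cemgil bounded its bias by $\mathcal O(1/(K\epsilon)+\epsilon+1/T^2)$, for $K$ samples per temperature, step-size $\epsilon$ and $T$ temperature intervals. They assume a bounded second derivative of the thermodynamic integrand, and control of three derivatives of the solution of a Poisson equation. In this study, we give a short, self-contained proof of this bound. We modify the Poisson solution by one explicit convolution, after which the injected Gaussian noise causes no discretization error. The rest is elementary calculus and a telescoping sum. The semigroup expansion postulated in the earlier theory is replaced by explicit growth and moment conditions on the sampler. The proof also allows a single subsample to be used both for moving the chain and for evaluating the likelihood.

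**Index Terms**— Bayesian model selection, stochastic gradient MCMC, Poisson equation

## 1. INTRODUCTION

Bayesian model selection ranks competing models by their marginal likelihoods

$$p(x)=\int p(x|\theta)p(\theta)\,d\theta, \tag{1}$$

where $x=\{x_n\}_{n=1}^N$ are i.i.d. observations and $\theta$ is the model parameter. Thermodynamic integration [1, 2] writes $\log p(x)$ as a one-dimensional integral of expectations. Estimating these expectations by stochastic gradient Markov Chain Monte Carlo (SG-MCMC) [3, 4] gives the STI method of Şimşekli et al. [5], whose Theorem 1 bounds the resulting bias.

The difficult part of that theorem is the sampling error, for which [5] refers to the theory of Chen, Ding and Carin [6]. That theory follows Mattingly, Stuart and Tretyakov [7] in telescoping the solution $\psi$ of a Poisson equation along the chain. It attaches a diffusion to each subsample, compares the sampler with the semigroup of that diffusion, and expands the semigroup in powers of $\epsilon$. The remainder involves fourth derivatives of $\psi$, whereas Assumption 1 of [6] controls three, and the validity of the expansion is assumed separately. For the Langevin sampler, Vollmer, Zygalakis and Teh [8] instead use a fourth-order Taylor expansion and bound several families of remainders.

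In this study, we keep the telescoping idea of [7] and dispense with both expansions. We replace $\psi$ by a nearby function whose mean increment under Gaussian noise is *exactly* the second-order term of the Poisson equation. The proof needs no stochastic calculus, no diffusion semigroup and no fourth derivative, and it invokes no convergence theorem for the sampler. It does need growth and moment conditions, which we state in Section 3. If one grants the expansion of [6] instead, these conditions can be dropped and the last part of our proof suffices.

Correcting a test function is a classical device [9], and our kernel comes from the function $s/(e^s-1)$ behind the Euler–Maclaurin formula. The closest recent work we know is that of Pedrotti and Whalley [10], who use a Poisson corrector to obtain a first-order Wasserstein bias for strongly log-concave targets with Lipschitz gradients. Paulin and Whalley [11] extend their result to stochastic gradients, and Lu, Ye and Zhou [12] study time averages through discrete Poisson equations. We have not seen the explicit corrector below in this literature.

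## 2. TECHNICAL BACKGROUND

We write $\langle\cdot\rangle$ for expectation, $|\cdot|$ for the Euclidean norm of a vector or tensor, and $M:M'=\operatorname{tr}(M^\top M')$. The log-likelihood and its estimate on a subsample $S$ of size $N_s$ are

$$\ell(\theta)=\log p(x|\theta),\qquad \ell_S(\theta)=\frac N{N_s}\sum_{n\in S}\log p(x_n|\theta).$$

Subsamples are drawn uniformly, with or without replacement, so $\langle\ell_S(\theta)\rangle=\ell(\theta)$ for each fixed $\theta$.

### 2.1. Stochastic Gradient MCMC

The state $z\in\mathbb R^d$ of a sampler consists of $\theta$ and possibly auxiliary variables. We regard $\ell$ and $\ell_S$ as functions of $z$. A drift $b(z)$ and a diffusion matrix $D(z)=\sigma(z)\sigma(z)^\top$, which may be singular, define the operator

$$\mathcal Ag=b\cdot\nabla g+D:\nabla^2g. \tag{2}$$

The samplers of [4] have the form

$$z_{k+1}=z_k+\epsilon B_{k+1}+\eta_{k+1}. \tag{3}$$

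Here $B_{k+1}$ estimates $b(z_k)$ from a subsample $S_{k+1}$ drawn independently of the history. Given the history and $S_{k+1}$, the noise $\eta_{k+1}$ has law $\mathcal N(0,2\epsilon D(z_k))$. We write $\langle\cdot\rangle_k$ for expectation given the history up to step $k$.

### 2.2. Thermodynamic Integration

For $t\in[0,1]$, the power posterior is $p(\theta|t)\propto p(\theta)p(x|\theta)^t$. The log-marginal likelihood equals [2]

$$\mathcal L=\int_0^1f(t)\,dt,\qquad f(t)=\langle\ell\rangle_{p(\theta|t)}. \tag{4}$$

Stochastic gradient Langevin dynamics (SGLD) for $p(\theta|t)$, which is Eq. 10 of [5], is the case of Eq. 3 with $z=\theta$, $\sigma=I$ and $B_{k+1}=t\nabla\ell_{S_{k+1}}(\theta_k)+\nabla\log p(\theta_k)$.

## 3. THE BIAS OF STOCHASTIC THERMODYNAMIC INTEGRATION

STI runs a chain at each temperature $t=i/T$ and returns

$$\hat{\mathcal L}=\sum_{i=0}^Tw_i\,\hat f(i/T),\qquad \hat f(t)=\frac1K\sum_{k=1}^K\ell_{S_k}(z_k), \tag{5}$$

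where $w_0=w_T=1/(2T)$ and the other weights are $1/T$. We suppress the dependence of the chain and its coefficients on $t$. Throughout, $0<\epsilon\le\epsilon_0\le1$, and all constants are uniform in $t$, $k$ and $\epsilon$. Uniformity in $t$ is implicit in [5], since the grid changes with $T$.

The main hypothesis is Assumption 1 of [6], of which we need the following part.

**A1 (Poisson equation).** The equation $\mathcal A\psi=\ell-f(t)$ has a three times differentiable solution. For some function $V\ge1$ and some $m>0$,

$$|\nabla^j\psi|\le CV^m\quad(0\le j\le3),\qquad \langle V(z_k)^{2m}\rangle\le C.$$

This condition does not bound the stochastic gradients, and [5] leaves the meaning of a "proper" sampler to [4, 6]. We treat both descriptions.

**(a) Explicit updates, as in [4].** The chain follows Eq. 3 from an initial state with finite moments, and satisfies two conditions.

**A2 (Growth).** The function $v=\sqrt V$ is Lipschitz, $\sigma$ has bounded first and second derivatives, and for all $S$ and $q\ge1$,

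$$|b|+|\sigma|+|\nabla(\ell_S-\ell)|\le Cv,\qquad \langle|B_{k+1}|^q\rangle_k\le C_q\,v(z_k)^q.$$

Also $\langle V(z_k)^3\rangle\le C$, which follows from A1 when $m\ge3/2$.

**A3 (Consistency).** $\ |\langle B_{k+1}\rangle_k-b(z_k)|+|\langle B_{k+1}\eta_{k+1}^\top\rangle_k|\le C\epsilon V(z_k)$.

Condition A2 is not printed in [5]. It takes the place of the expansion assumed in [6], where $V$ is understood to be a Lyapunov function. For SGLD, its growth bounds are the usual ones for such a function [13, Assumption 4].

The left side of A3 is zero for SGLD and for every Euler update with an unbiased gradient. The variant in [4] that injects reduced noise $\nu\sim\mathcal N(0,2\epsilon D-\epsilon^2\hat\Sigma)$ is also covered when $|\hat\Sigma|\le CV$. To see this, draw $\zeta\sim\mathcal N(0,\hat\Sigma)$ conditionally independently of $\nu$, and write the update with noise $\nu+\epsilon\zeta$ and drift $B-\zeta$. The cross moment in A3 is then $-\epsilon\langle\hat\Sigma\rangle_k$.

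**(b) Abstract integrators, as in [6].** Let $\mathcal A_S$ be $\mathcal A$ with the gradient computed on $S=S_{k+1}$, so that $\mathcal A_S$ averages to $\mathcal A$. For an integrator of order at least one, the framework of [6] grants the expansion

$$\langle g(z_{k+1})\mid S\rangle_k=g(z_k)+\epsilon\mathcal A_Sg(z_k)+\epsilon^2e_k. \tag{6}$$

We read this with $g(z_k)$ integrable and with $\mathcal A_Sg(z_k)$ and $e_k$ bounded in $L^1$. It is required for $g=\psi$, and also for $g=\ell_S-\ell$ if subsamples are reused as in Eq. 5.

**Theorem 1.** *Assume that the data are i.i.d., the log-prior and the log-likelihood terms are differentiable, $f$ is twice differentiable with $|f''|<U$ on $[0,1]$, and A1 holds. Let the sampler have constant step-size $\epsilon$ and satisfy either (a) or (b). Then*

$$\big|\langle\hat{\mathcal L}\rangle-\mathcal L\big|\le C\Big(\frac1{K\epsilon}+\epsilon\Big)+\frac U{12T^2}, \tag{7}$$

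*with $C$ independent of $K$, $\epsilon$ and $T$. The same holds if the likelihood in Eq. 5 is evaluated on fresh subsamples.*

For SGLD, case (a) assumes no derivative of the log-density beyond the first.

## 4. PROOF OF THE BOUND

Sections 4.1 and 4.2 concern case (a). There $v$ grows at most linearly, so all the functions we integrate have polynomial growth and every iterate has finite moments.

### 4.1. An Exact Gaussian Step

To motivate the construction, take $\sigma=I$ and $s=\epsilon|\omega|^2$. Averaging over the noise multiplies a Fourier transform by $e^{-s}$, and $\epsilon\Delta$ multiplies it by $-s$. To get a function with mean increment $\epsilon\Delta\psi$, we should therefore multiply $\hat\psi$ by $s/(1-e^{-s})=\beta(s)+s$, where

$$\beta(s)=\frac s{e^s-1}=1-\frac s2+\cdots.$$

The function $\beta$ is smooth, and it decays exponentially with all its derivatives as $s\to+\infty$. Hence $\beta(|\omega|^2)$ is the Fourier transform of a real Schwartz function $\kappa$ on $\mathbb R^d$. The expansion at zero gives

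$$\int\kappa(y)\,dy=1,\qquad\int y\,\kappa(y)\,dy=0,\qquad\int yy^\top\kappa(y)\,dy=I. \tag{8}$$

Let $\gamma$ be the density of $\mathcal N(0,2I)$, whose Fourier transform is $e^{-|\omega|^2}$. The identity $e^{-s}(\beta(s)+s)=\beta(s)$ says that

$$\gamma*\kappa-\Delta\gamma=\kappa. \tag{9}$$

For $z\in\mathbb R^d$ and a matrix $a\in\mathbb R^{d\times d}$, define

$$\chi(z,a)=\int\kappa(y)\,\psi(z+\sqrt\epsilon\,ay)\,dy-\epsilon\,aa^\top:\nabla^2\psi(z). \tag{10}$$

**Lemma 1.** *If $\eta\sim\mathcal N(0,2\epsilon aa^\top)$, then*

$$\langle\chi(z+\eta,a)\rangle-\chi(z,a)=\epsilon\,aa^\top:\nabla^2\psi(z). \tag{11}$$

*Moreover, with $M=(v(z)+|a|)^{2m+2}$,*

$$|\chi|\le CM,\qquad|\nabla_z\chi-\nabla\psi(z)|\le C\epsilon M,\qquad|\nabla_a\chi+\epsilon\nabla^2\psi(z)a|\le C\epsilon^{3/2}M. \tag{12}$$

*Proof.* Put $g(u)=\psi(z+\sqrt\epsilon\,au)$. By the chain rule,

$$\chi(z+\sqrt\epsilon\,au,a)=\int\kappa(y)g(u+y)\,dy-\Delta g(u).$$

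Integrate against $\gamma(u)$, integrating by parts in the last term. By Eq. 9,

$$\langle\chi(z+\eta,a)\rangle=\int(\gamma*\kappa-\Delta\gamma)\,g=\int\kappa g=\chi(z,a)+\Delta g(0),$$

which is Eq. 11.

On the segment from $z$ to $z+\sqrt\epsilon\,ay$, the Lipschitz function $v$ is at most $C(v(z)+|a|)(1+|y|)$. Together with A1, this bounds $\chi$ and justifies differentiating under the integral. It also shows that the remainder

$$\rho(y)=\nabla\psi(z+\sqrt\epsilon\,ay)-\nabla\psi(z)-\sqrt\epsilon\,\nabla^2\psi(z)ay$$

satisfies $|\rho(y)|\le C\epsilon M(1+|y|)^{2m+2}$. Differentiating Eq. 10 and using Eq. 8, we get

$$\nabla_z\chi-\nabla\psi=\int\kappa\rho\,dy-\epsilon\nabla(aa^\top:\nabla^2\psi),\qquad \nabla_a\chi+\epsilon\nabla^2\psi\,a=\sqrt\epsilon\int\kappa\rho\,y^\top dy.$$

Both derivative bounds follow, since $\kappa$ decays rapidly. ∎

### 4.2. One Step of the Sampler

**Lemma 2.** *In case (a), the function $\Psi(z)=\chi(z,\sigma(z))$ satisfies*

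$$\langle|\Psi(z_k)|\rangle\le C,\qquad\langle\Psi(z_{k+1})-\Psi(z_k)\rangle=\epsilon\,\langle\ell(z_k)-f(t)\rangle+\mathcal O(\epsilon^2). \tag{13}$$

*Proof.* Write $z=z_k$, $z'=z_{k+1}=z+\eta+\epsilon B$, $a=\sigma(z)$ and $a'=\sigma(z')$, and put

$$R=v(z)+|B|+|\eta|/\sqrt\epsilon.$$

By A1 and A2,

$$\langle R^{2m+3}\rangle\le C\langle V(z)^{m+3/2}\rangle\le C\langle V(z)^{2m}+V(z)^3\rangle\le C. \tag{14}$$

The triangle with vertices $z$, $z+\eta$, $z'$ lies within distance $\sqrt\epsilon R$ of $z$. Thus $v\le CR$ on it, $|a|+|a'|\le CR$, and $|a'-a|\le C\sqrt\epsilon R$. The first claim now follows from Eqs. 12 and 14. For the second, we pass from $\chi(z,a)$ to $\chi(z',a')$ in three moves.

*Adding the noise.* By Eq. 11,

$$\langle\chi(z+\eta,a)-\chi(z,a)\rangle_k=\epsilon D(z):\nabla^2\psi(z).$$

*Adding the drift.* On the segment from $z+\eta$ to $z'$, Eq. 12 and the linearization of $\nabla\psi$ at $z$ give

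$$\nabla_z\chi(\cdot,a)=\nabla\psi(z)+\nabla^2\psi(z)\eta+\mathcal O(\epsilon R^{2m+2}).$$

The displacement is $\epsilon B$. By the mean value theorem and A3,

$$\langle\chi(z',a)-\chi(z+\eta,a)\rangle_k=\epsilon\,b(z)\cdot\nabla\psi(z)+\mathcal O\big(\epsilon^2\langle R^{2m+3}\rangle_k\big).$$

*Updating the matrix.* This move is absent when $\sigma$ is constant, as in SGLD. On the segment from $a$ to $a'$, Eq. 12 and A1 give $\nabla_a\chi(z',\cdot)=-\epsilon\nabla^2\psi(z)a+\mathcal O(\epsilon^{3/2}R^{2m+2})$. Hence

$$\chi(z',a')-\chi(z',a)=-\epsilon\,(\nabla^2\psi(z)a):(a'-a)+\mathcal O(\epsilon^2R^{2m+3}).$$

Since $\langle z'-z\rangle_k=\epsilon\langle B\rangle_k$, linearizing $\sigma$ at $z$ gives $\langle a'-a\rangle_k=\mathcal O(\epsilon\langle R^2\rangle_k)$. So this move has conditional mean $\mathcal O(\epsilon^2\langle R^{2m+3}\rangle_k)$.

The main terms of the three moves add up to $\epsilon\mathcal A\psi(z)=\epsilon(\ell(z)-f(t))$. Taking expectations and using Eq. 14 completes the proof. ∎

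### 4.3. Proof of Theorem 1

*Summing over the steps.* In case (a), Eq. 13 is Lemma 2. In case (b), it holds with $\Psi=\psi$, by A1 and by averaging Eq. 6. Summing it over $k=1,\dots,K$ gives

$$\Big|\frac1K\sum_{k=1}^K\langle\ell(z_k)\rangle-f(t)\Big|\le\frac{|\langle\Psi(z_{K+1})-\Psi(z_1)\rangle|}{K\epsilon}+C\epsilon\le C\Big(\frac1{K\epsilon}+\epsilon\Big). \tag{15}$$

*Subsampling the likelihood.* The function $h_S=\ell_S-\ell$ has mean zero at any point independent of $S$, so fresh subsamples add no bias. In Eq. 5, however, $z_k$ depends on $S_k$. In case (a), the point $z_{k-1}+\eta_k$ is independent of $S_k$ and differs from $z_k$ by $\epsilon B_k$. With $R$ as in Lemma 2 for this step, A2 gives

$$|\langle h_{S_k}(z_k)\rangle|=|\langle h_{S_k}(z_k)-h_{S_k}(z_{k-1}+\eta_k)\rangle|\le C\epsilon\langle R^2\rangle\le C\epsilon.$$

In case (b), the same bound follows from Eq. 6, because $\langle h_{S_k}(z_{k-1})\rangle=0$. Combining this with Eq. 15, we obtain

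$$|\langle\hat f(t)\rangle-f(t)|\le C\Big(\frac1{K\epsilon}+\epsilon\Big). \tag{16}$$

*Summing over the temperatures.* Let $t_i=i/T$, and let $\lambda$ be the linear interpolant of $f$ on $[t_i,t_{i+1}]$. The two functions

$$\tfrac U2(t-t_i)(t_{i+1}-t)\pm\big(f(t)-\lambda(t)\big)$$

are concave and vanish at the endpoints, so they are non-negative. Integrating shows that the trapezoidal error on each of the $T$ intervals is at most $U/(12T^3)$. Therefore

$$|\langle\hat{\mathcal L}\rangle-\mathcal L|\le\sum_{i=0}^Tw_i\,|\langle\hat f(t_i)\rangle-f(t_i)|+\frac U{12T^2}.$$

The weights sum to one, so Eq. 16 gives Eq. 7. ∎

## 5. CONCLUSION

We gave a direct proof of the STI bias bound of [5]. For explicit SG-MCMC updates satisfying A1–A3, the single convolution identity in Eq. 9 replaces the semigroup and fourth-order expansions of earlier analyses. The three derivatives supplied by Assumption 1 of [6] are then enough, and reusing a subsample adds only $\mathcal O(\epsilon)$ to the bias.
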